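# Convergence Rates of a Secant Method for Low-Residual Nonlinear Least-Squares Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman, Xu and Liu proposed to solve nonlinear least-squares problems by combining Broyden's update of the rectangular Jacobian with exact gradients. Their main theorem gives local linear convergence with factor about $0.671$. Its proof needs a zero residual, and it concerns a variant of the method that does not use the gradient.

We analyze the method with exact gradients, for a sufficiently smooth problem, near a solution where the Jacobian has full column rank and the Gauss–Newton convergence factor $\rho$ is less than one. If the initial Jacobian error is below the least singular value of that Jacobian, the method converges locally with error $O((\rho+C/\sqrt k)^k)$ and with Q-factor at most $\rho$ in the Gauss–Newton norm. For zero residuals the error is $O((C\log k/k)^k)$, where $C$ may depend on the dimension. The power of $k$ in this bound cannot be improved for all dimensions at once. We also obtain these asymptotic rates from an arbitrary initial matrix, for a trust region method that updates after every trial step. That result assumes a compact level set with a single stationary point, and $\rho<3/4$ for the usual parameters.

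## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^m$ with $m\ge n$, we consider the problem

$$\min_x\ f(x)=\tfrac12\|F(x)\|^2. \tag{1.1}$$

Write $J(x)$ for the Jacobian of $F$ and $g(x)=J(x)^TF(x)$ for the gradient of $f$. Unmarked norms are Euclidean or spectral, and $F_k=F(x_k)$, $g_k=g(x_k)$. A secant method replaces $J(x_k)$ by a matrix $B_k$, which is corrected after a step $s_k$ by Broyden's formula [1],

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k},\qquad y_k=F(x_k+s_k)-F_k. \tag{1.2}$$

Coleman, Xu and Liu [5] observed that reverse-mode automatic differentiation supplies $g_k$ for a cost proportional to that of $F_k$. Two choices of step appear in their paper.

**Algorithm 1** *(Rectangular secant method with unit steps.)*

1. *Compute $s_k$ by one of the following rules, the same for all $k$:*
$$\text{(G)}\quad B_k^TB_ks_k=-g_k,\qquad\qquad \text{(P)}\quad s_k=-B_k^\dagger F_k .$$
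2. *Set $x_{k+1}=x_k+s_k$ and apply (1.2).*

The method proposed and tested in [5] uses (G) within a dogleg scheme. The main result, [5, Theorem 3.1], states that $\|x_k-x^*\|\le\theta_1^k\|x_0-x^*\|$ with $\theta_1\simeq0.671$. It requires $x_0$ to be near a solution $x^*$, and its condition on $B_0$ forces $\|J(x^*)^\dagger\|\,\|B_0-J(x^*)\|<0.41$. The proof, however, treats (P) and uses $F(x^*)=0$. Problem 1 in Section 5 shows that (P) needs this restriction.

Much more is known when $m=n$, where (P) is Broyden's method. It converges Q-superlinearly [3] and $2n$-step quadratically [6]. Lin, Ye and Zhang [9] proved explicit bounds of the form $(C/\sqrt k)^k$; see also Griewank [7]. Superlinear convergence extends to underdetermined systems [11].

For least-squares problems, the closest results we know use additional derivative information. Hespanhol and Quirynen [8] recover the asymptotic rate of a Gauss–Newton SQP method with adjoint-based updates of the constraint Jacobian. Liu and Luo [10] approximate $J(x)^TJ(x)$ from its products with random vectors. They obtain condition-number-free linear rates for overdetermined problems whenever the Gauss–Newton factor $\rho$ is less than one. Their comparison of earlier work [10, Table 1] records no guarantee for Broyden's update when $m>n$.

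The classical argument does not apply directly to (G). Put $J=J(x^*)$. The update makes $(B_k-J)s_k$ small relative to $s_k$, but the error in (G) also contains $(B_k-J)^TJs_k$, about which the secant equation says nothing. We handle this term by testing the equation for one step against the next step. Under Assumption A below, which includes full column rank and $\rho<1$, we prove the following.

1. If $\|J^\dagger\|\,\|B_0-J\|<1$ and $x_0$ is close enough to $x^*$, then (G) has error $O((\rho+C/\sqrt k)^k)$ and Q-factor at most $\rho$ in the norm $\|J\cdot\|$. When $F(x^*)=0$, iteration (P) is Q-superlinear under these hypotheses, and also under those of [5] (Theorem 3.1).
2. When $\rho=0$, the error of (G) is $O((C\log k/k)^k)$, with $C$ depending on the dimension and the conditioning (Theorem 3.2). Up to the logarithm, this doubles the exponent given by the Frobenius-norm argument.
3. For $n\ge3$, $m=2n-1$ and $\gamma>1/(2n-5)$, there is a linear problem on which the worst-case relative error of (G) after $k$ steps is at least $k^{-(1+\gamma)k}$ for all large $k$ (Theorem 5.1).
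4. With a trust region and an update after every trial step, the asymptotic rates hold for every $B_0$. Here the Jacobian must be locally Lipschitz, the initial level set must be compact with one stationary point, and $\rho<3/4$ for the parameters of [5] (Theorem 4.1).

## 2 Estimates for the Rectangular Secant Approximation

Let $g(x^*)=0$, and let $J=J(x^*)$ have full column rank. Multiplying $F$ and $B_0$ by the same positive constant does not change the iterates, so we normalize the least singular value of $J$ to be one. Then $\kappa=\|J\|$ is the condition number. We use the Gauss–Newton norm and its dual,

$$|v|=\|Jv\|,\qquad |z|_*=\max_{|v|=1}z^Tv .$$

They satisfy $\|v\|\le|v|$ and $|z|_*\le\|z\|\le\kappa|z|_*$.

**Assumption A.** With $x^*$ and $J$ as above, there are $L>0$ and a symmetric matrix $S$ such that, for $L\|x-x^*\|\le1$, the map $F$ is continuously differentiable and

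$$\|J(x)-J\|\le L\|x-x^*\|,\qquad \|(J(x)-J)^TF(x^*)-S(x-x^*)\|\le L\|x-x^*\|^2 .$$

Moreover, $\rho:=\max_{|v|=1}|v^TSv|<1$.

If $F(x^*)=0$, then $S=0$ and only the first inequality is a restriction. If $F$ has locally Lipschitz second derivatives, both inequalities hold with $S=\nabla^2f(x^*)-J^TJ$. The number $\rho$ is the classical convergence factor of the Gauss–Newton method [13].

Since $J^TF(x^*)=0$, we have

$$g(x)=J^T(F(x)-F(x^*))+(J(x)-J)^T(F(x)-F(x^*))+(J(x)-J)^TF(x^*).$$

Hence, for $e=x-x^*$ with $L\|e\|\le1$,

$$g(x)=(J^TJ+S)e+r(x),\qquad |r(x)|_*\le3L|e|^2. \tag{2.1}$$

For the iterates we write

$$e_k=x_k-x^*,\quad \ell_k=L|e_k|,\quad r_k=r(x_k),\quad E_k=B_k-J,\quad H_k=B_k^TB_k,\quad M_k=H_k-J^TJ.$$

For the steps we write

$$u_k=\frac{s_k}{\|s_k\|},\quad v_k=\frac{Js_k}{|s_k|},\quad d_k=E_ku_k,\quad w_k=\frac{y_k-Js_k}{\|s_k\|},\quad q_k=\frac{|s_{k+1}|}{|s_k|},$$

and $\varepsilon_k=\|d_k\|$, $\omega_k=\|w_k\|$. If $x_k=x^*$, we freeze the iteration and set the step quantities to zero from then on. Statements about Q-factors refer to runs that do not terminate.

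The update (1.2) gives the familiar identities

$$E_{k+1}=E_k+(w_k-d_k)u_k^T,\qquad E_{k+1}E_{k+1}^T=E_kE_k^T-d_kd_k^T+w_kw_k^T. \tag{2.2}$$

Therefore, as in [2, 3],

$$\|E_k\|^2\le\|E_0\|^2+\sum_{j<k}\omega_j^2,\qquad \|E_k\|_F^2+\sum_{j<k}\varepsilon_j^2=\|E_0\|_F^2+\sum_{j<k}\omega_j^2. \tag{2.3}$$

Fix $b\ge1$, $0\le\beta<1$ and $\bar\ell>0$. We call an index $k$ *admissible* if $\ell_k\le\bar\ell$ and

- for (G): $\|E_k\|\le b$ and $\varepsilon_k\le\beta$;
- for (P): $F(x^*)=0$ and $\|E_k\|\le\beta$.

For (G) we require only that $s_k$ solve the equation, not that $B_k$ have full rank.

**Lemma 2.1** *Under Assumption A there are $\bar\ell$ and $C$, depending only on $\rho,b,\beta$, such that every admissible $k$ satisfies*

$$C^{-1}|e_k|\le|s_k|\le C|e_k|,\qquad \ell_{k+1}+\omega_k\le C\ell_k. \tag{2.4}$$

*If $k$ and $k+1$ are both admissible, then*

$$q_k\le\rho+C(\varepsilon_k+\varepsilon_{k+1}+\ell_k). \tag{2.5}$$

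**Proof.** In both cases $\|B_kv\|\le(1+b)|v|$ for all $v$, and $\|B_ks_k\|\ge(1-\varepsilon_k)|s_k|$.

For (G) it follows that $(1-\beta)^2|s_k|\le|g_k|_*\le(1+b)^2|s_k|$. For small $\bar\ell$, (2.1) gives $\frac12(1-\rho)|e_k|\le|g_k|_*\le3|e_k|$.

For (P), the vector $p_k=F_k+B_ks_k$ is orthogonal to the range of $B_k$. So

$$\|p_k\|\le\|F_k-B_ke_k\|\le(\beta+\ell_k/2)|e_k|,\qquad (1-\beta-\ell_k)|e_k|\le\|B_ks_k\|\le2|e_k|.$$

This proves the first part of (2.4) for both rules, and hence $\ell_{k+1}\le C\ell_k$. Decrease $\bar\ell$ so that $\ell_{k+1}\le1$. Integrating $J(x)-J$ along the step gives $\omega_k\le(\ell_k+\ell_{k+1})/2$.

For (2.5) we may assume $s_{k+1}\ne0$. Subtracting two consecutive equations (G) and using (2.1), we find

$$H_{k+1}s_{k+1}=(M_k-S)s_k+r_k-r_{k+1}. \tag{2.6}$$

Take the inner product with $s_{k+1}$ and divide by $|s_k||s_{k+1}|$. Since $M_k=J^TE_k+E_k^TJ+E_k^TE_k$, this gives

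$$(1-\varepsilon_{k+1})^2q_k\le\rho+|v_{k+1}^Td_k|+|v_k^TE_ku_{k+1}|+|d_k^TE_ku_{k+1}|+C\ell_k. \tag{2.7}$$

By (2.2),

$$E_ku_{k+1}=d_{k+1}+(u_k^Tu_{k+1})(d_k-w_k). \tag{2.8}$$

This vector has norm at most $\varepsilon_{k+1}+\varepsilon_k+\omega_k$, and (2.5) follows.

For (P) we have $F_{k+1}=p_k+(B_{k+1}-B_k)s_k$ and $B_k^Tp_k=0$. Thus

$$\begin{aligned}\|B_{k+1}s_{k+1}\|^2&=-\langle B_{k+1}s_{k+1},F_{k+1}\rangle\\&=-\langle(B_{k+1}-B_k)s_{k+1},p_k\rangle-\langle B_{k+1}s_{k+1},(B_{k+1}-B_k)s_k\rangle\\&\le C(\varepsilon_k+\omega_k)|s_k||s_{k+1}|,\end{aligned}$$

which again gives (2.5). □

## 3 Local Convergence

The first theorem treats three sets of starting conditions. Those in part (c) are the conditions of [5, Theorem 3.1], in our normalization.

**Theorem 3.1** *Let Assumption A hold.*

*(a) For each $0\le\beta<1$ there is $C=C(\rho,\beta)$ with the following property. If $\sigma>0$ and*

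$$\|E_0\|\le\beta,\qquad\|E_0\|_F\le\sigma,\qquad L|e_0|\le\sigma\exp(-C(1+\sigma^2)), \tag{3.1}$$

*then all matrices $B_k$ of iteration (G) have full column rank, and*

$$|e_k|\le C\Big(\rho+\frac{C\sigma}{\sqrt k}\Big)^k|e_0|\qquad(k\ge1), \tag{3.2}$$

$$\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}\le\rho. \tag{3.3}$$

*If $F(x^*)=0$, the same holds for (P), with $\rho=0$.*

*(b) There is $c=c(\rho)>0$ such that these conclusions also hold for (G) whenever $\|E_0\|\le c$ and $L|e_0|\le c$. Here $\sigma=\|E_0\|_F+L|e_0|$ and $C=C(\rho)$.*

*(c) Let $\mu_1\simeq0.244$ and $\theta_1\simeq0.671$ be the constants of [5]. Suppose that $F(x^*)=0$, $L\|e_0\|\le\mu_1$ and*

$$\|E_0\|^2+\frac{L^2\|e_0\|^2}{1-\theta_1^2}\le\Big(\frac{\theta_1-L\|e_0\|/2}{1+\theta_1}\Big)^2 .$$

*Then (P) converges Q-superlinearly and, with an absolute constant $C$,*

$$\|e_k\|\le\Big(\frac{C(\|E_0\|_F+L\|e_0\|)}{\sqrt k}\Big)^k\|e_0\|\qquad(k\ge1).$$

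None of these constants depends on $m$, $n$ or $\kappa$. The range $\beta<1$ cannot be enlarged, because $B_0$ may be rank deficient when $\|E_0\|=1$.

**Proof.** Call a run *regular* if $\|E_0\|_F\le\sigma$ and, for some $\theta\in(0,1)$, every index $j$ is admissible and satisfies $\ell_j\le\sigma\theta^j$. We first prove (3.2) and (3.3) for regular runs, with constants depending only on $\rho,b,\beta,\theta$.

By (2.3) and (2.4),

$$\sum_{j\le k}(\varepsilon_j^2+\ell_j^2)\le C\sigma^2. \tag{3.4}$$

By (2.5) and the Cauchy–Schwarz inequality, the arithmetic mean of $q_0,\dots,q_{k-1}$ is at most $\rho+C\sigma/\sqrt k$. The same bound holds for their geometric mean, and (2.4) gives (3.2). This argument uses regularity only for the indices $j\le k$.

Next, $\varepsilon_k\to0$, $\|E_{k+1}-E_k\|\to0$ and $\limsup q_k\le\rho$. If $\rho=0$, then (3.3) follows from (2.4), and this settles (P). For (G), fix $\bar q\in(\rho,1)$. Since $e_k=-\sum_{j\ge0}s_{k+j}$, for large $k$ we have

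$$\|E_ke_k\|\le|s_k|\sum_{j\ge0}\bar q^{\,j}\,\|E_ku_{k+j}\| .$$

Each norm in the sum is at most $b$. It is also at most $\varepsilon_{k+j}+\|E_{k+j}-E_k\|$, which tends to zero for fixed $j$. Hence $\|E_ke_k\|=o(|e_k|)$, and consequently $\|E_ke_{k+1}\|=o(|e_{k+1}|)$. Now (G) and (2.1) give

$$H_ke_{k+1}=(M_k-S)e_k-r_k. \tag{3.5}$$

Taking the inner product with $e_{k+1}$ yields $(1-o(1))|e_{k+1}|^2\le(\rho+o(1))|e_k||e_{k+1}|$. This is (3.3).

*Part (a).* Use Lemma 2.1 with $b=1$ and with $\beta'=(1+\beta)/2$ in place of $\beta$. Put $\theta=e^{-(1-\rho)/2}$ and $\eta=c_1\min(1,\sigma)$, where $c_1\le\min(1,\bar\ell)$ is a small constant. We show by induction that

$$\|E_j\|\le\beta',\qquad\ell_j\le\eta\theta^j .$$

This holds for $j=0$ if the constant in (3.1) is large. Suppose it holds for $j\le k$. Then $B_0,\dots,B_k$ have full rank, and the indices up to $k$ are admissible. By (2.3) and (2.4), $\|E_{k+1}\|^2\le\beta^2+C\eta^2\le\beta'^2$ for small $c_1$. By (2.4), (3.2) and the inequality $t\le e^{t-1}$,

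$$\ell_{k+1}\le C\ell_0\exp\big(-(1-\rho)k+C\sigma\sqrt k\big)\le C_1e^{C_1\sigma^2}\ell_0\,\theta^{k+1},$$

where $C_1$ depends only on $\rho$ and $\beta$. Since $\max(1,\sigma)\le e^{\sigma^2}$, the right side is at most $\eta\theta^{k+1}$ once the constant in (3.1) is large enough. So the run is regular.

*Part (b).* Put $\theta=(1+\rho)/2$, and choose $\beta\in(0,1)$ with $\rho+5\beta+\beta^2\le\theta(1-\beta)^2$. If $\|E_k\|\le\beta$ and $\ell_k\le\beta$, then (3.5) gives

$$(1-\beta)^2|e_{k+1}|\le(\rho+2\beta+\beta^2+3\ell_k)|e_k| .$$

Thus $|e_{k+1}|\le\theta|e_k|$ and $\omega_k\le\ell_k$. Choose $c\le\bar\ell$ with $c^2+c^2/(1-\theta^2)\le\beta^2$. Induction with (2.3) shows that $\|E_k\|\le\beta$ and $\ell_k\le\theta^k\ell_0$ for all $k$. So the run is regular.

*Part (c).* Put $\beta=(\theta_1-L\|e_0\|/2)/(1+\theta_1)<0.41$. As long as $\|E_k\|\le\beta$, we have $e_{k+1}=B_k^\dagger(E_ke_k-F_k+Je_k)$, and so

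$$(1-\beta)\|e_{k+1}\|\le\|E_ke_k\|+\tfrac12L\|e_k\|^2 . \tag{3.6}$$

Also $\omega_k\le L(\|e_k\|+\|e_{k+1}\|)/2$. As in [2, 5], induction with (3.6) and (2.3) gives $\|E_k\|\le\beta$ and $\|e_{k+1}\|\le\theta_1\|e_k\|$ for all $k$. Substituting $E_ke_k=E_ke_{k+1}-E_ks_k$ in (3.6), we obtain

$$(1-2\beta)\|e_{k+1}\|\le(2\varepsilon_k+\tfrac12L\|e_k\|)\,\|e_k\| .$$

By (2.3), the squares of the ratios $\|e_{k+1}\|/\|e_k\|$ have sum at most $C(\|E_0\|_F+L\|e_0\|)^2$. So the ratios tend to zero, and the arithmetic–geometric mean inequality gives the stated bound. □

When $S=0$, equation (2.6) shows that $E_k^Tv_k$ is small as well as $E_ku_k$. This makes the inner products in (2.7) products of two small quantities. We measure one of them with a log-determinant potential. Potentials of this kind are familiar from the analysis of the BFGS method [4]; here we apply one to the regularized Jacobian error.

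**Theorem 3.2** *Suppose that $S=0$, as is the case when $F(x^*)=0$. Under the hypotheses of Theorem 3.1(a) or (b), iteration (G) satisfies*

$$|e_k|\le C\Big(\frac{C\kappa\sigma\sqrt n\,\log k}{k}\Big)^k|e_0|\qquad(k\ge2). \tag{3.7}$$

*The constant $C$ depends only on $\beta$ in case (a), and it is absolute in case (b).*

**Proof.** We use only that the run is regular. Put $h_k=\varepsilon_k+\varepsilon_{k+1}+\varepsilon_{k+2}+\ell_k$, so that $\sum_kh_k^2\le C\sigma^2$ by (3.4).

By (2.6), $|M_ks_k|_*\le C(q_k+\ell_k)|s_k|$. Also $E_k^TJs_k=M_ks_k-B_k^TE_ks_k$ and $\|B_k\|\le C\kappa$. Using (2.5) with $\rho=0$, we obtain

$$\|E_k^Tv_k\|\le C\kappa(\varepsilon_k+\varepsilon_{k+1}+\ell_k).$$

Since $\|E_{k+1}-E_k\|\le\varepsilon_k+\omega_k$, it follows that

$$\|E_j^Tv_i\|\le C\kappa h_k\qquad\text{for }i,j\in\{k,k+1\}. \tag{3.8}$$

Fix $K\ge2$, and define

$$\delta=\sigma/\sqrt K,\qquad Q_k=\delta^2I+E_kE_k^T,\qquad a_k=(d_k^TQ_k^{-1}d_k)^{1/2}.$$

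We have $Q_k-d_kd_k^T=\delta^2I+E_k(I-u_ku_k^T)E_k^T\succeq\delta^2I$. Two applications of the rank-one determinant formula to (2.2) give

$$\det Q_{k+1}\le(1-a_k^2)(1+\omega_k^2/\delta^2)\det Q_k .$$

Furthermore $\det(Q_k/\delta^2)\ge1$, and $\det(Q_0/\delta^2)\le(1+K)^n$ because $E_0$ has rank at most $n$. Since $\omega_k\le C\sigma\theta^k$, taking logarithms yields

$$\sum_{k\ge0}a_k^2\le n\log(1+K)+\sum_{k\ge0}\log(1+CK\theta^{2k})\le Cn\log^2K. \tag{3.9}$$

Indeed, the second sum has $O(\log K)$ terms with $K\theta^{2k}\ge1$, each of size $O(\log K)$, and its other terms add up to $O(1)$.

For every $z\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$|z^Td_j|\le a_j(z^TQ_jz)^{1/2}\le a_j(\delta\|z\|+\|E_j^Tz\|). \tag{3.10}$$

By (2.8), the first two inner products in (2.7) contribute at most

$$|v_{k+1}^Td_k|+|v_k^Td_{k+1}|+|v_k^Td_k|+\omega_k .$$

We bound these terms by (3.10), (3.8) and (2.4). For the third inner product in (2.7), we use (3.10) with $z=E_ku_{k+1}$, which satisfies $\|z\|\le\min(b,Ch_k)$. Altogether,

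$$q_k\le C(a_k+a_{k+1})(\delta+\kappa h_k)+C\ell_k .$$

Summing and using (3.9), we find

$$\sum_{k<K}q_k\le C\sqrt n\,\log K\,(\delta\sqrt K+\kappa\sigma)+C\sigma\le C\kappa\sigma\sqrt n\,\log K .$$

The arithmetic–geometric mean inequality and (2.4) give (3.7) at $k=K$. □

## 4 Global Convergence

We now remove all conditions on $B_0$. For a trial step $s_k$ with $\|s_k\|\le\Delta_k$, put

$$\mathrm{pred}_k=-g_k^Ts_k-\tfrac12\|B_ks_k\|^2,\qquad \mathrm{ratio}_k=\frac{f(x_k)-f(x_k+s_k)}{\mathrm{pred}_k}.$$

We require that (G) hold whenever $\|s_k\|<\Delta_k$, and that

$$\mathrm{pred}_k\ge\tfrac12\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|H_k\|}\Big\},\qquad \mathrm{pred}_k\ge\tfrac12\|B_ks_k\|^2. \tag{4.1}$$

Here $\|g_k\|/0=\infty$. A minimizer of the model over the trust region meets these requirements for every $B_k$. So does the dogleg step when $B_k$ has full rank. For the second inequality in (4.1), note that the convex set $\{s:g_k^Ts+s^TH_ks\le0\}$ contains the three vertices of the dogleg path.

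**Algorithm 2** *(Trust region secant method, with $0<\tau_1<\tau_2<1$ and $\gamma_1,\gamma_2>1$.)*

1. *Compute a trial step as above. Set $x_{k+1}=x_k+s_k$ if $\mathrm{ratio}_k>0$, and $x_{k+1}=x_k$ otherwise.*
2. *Set $\Delta_{k+1}=\|s_k\|/\gamma_1$ if $\mathrm{ratio}_k<\tau_1$. Set $\Delta_{k+1}=\gamma_2\Delta_k$ if $\mathrm{ratio}_k>\tau_2$ and $\|s_k\|=\Delta_k$. Otherwise keep the radius.*
3. *Apply (1.2), whether or not the step was accepted.*

The acceptance and radius rules are those of [5, Section 2], where the suggested value of $\tau_1$ is $1/4$. The update at rejected steps, used in Powell's hybrid method [14], is absent from [5]. It costs no further evaluation of $F$, and Problem 3 below shows that it is needed.

**Theorem 4.1** *Let $F$ have a locally Lipschitz Jacobian on $\mathbb R^n$. Assume that*

1. *the set $\Omega=\{x:f(x)\le f(x_0)\}$ is compact, and $x^*$ is the only stationary point of $f$ in $\Omega$;*
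2. *Assumption A holds with $\rho<1-\tau_1$.*

*Then, for every $B_0\in\mathbb R^{m\times n}$ and $\Delta_0>0$, Algorithm 2 reaches $x^*$ or converges to it. In the second case, all steps from some index $k_0$ on are accepted and satisfy (G). The run starting at $k_0$ satisfies (3.2) and (3.3), and also (3.7) if $S=0$, with $C$ and $\sigma$ depending on the run.*

**Proof.** Suppose that $x^*$ is never reached. In this proof the constants $c,C>0$ may depend on the run. By (2.1) and compactness, the quantities $f(x)-f(x^*)$, $\|x-x^*\|^2$ and $\|g(x)\|^2$ are within constant factors of one another on $\Omega$. Since $f(x_k)$ is nonincreasing, $\|e_k\|\le C\|e_j\|$ for $j\le k$.

The radius grows only after an accepted step with $\Delta_k=\|s_k\|\le\operatorname{diam}\Omega$. So all trial points lie in a fixed ball about $x^*$, on which $J(\cdot)$ and $g$ are Lipschitz. In particular $\omega_k\le C(\|e_k\|+\|s_k\|)$.

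Call $k$ *good* if $\mathrm{ratio}_k\ge\tau_1$, and *bad* otherwise. Put $\Phi_k=1+\sum_{j<k}\|e_j\|^2$. For good $k$, both $\|s_k\|^2$ and $\Delta_{k+1}^2-\Delta_k^2$ are at most $C\|e_k\|^2$. For bad $k$, we have $\Delta_k^2-\Delta_{k+1}^2\ge(1-\gamma_1^{-2})\|s_k\|^2$. Summing these inequalities and then using (2.3), we get

$$\sum_{j<k}\|s_j\|^2\le C\Phi_k,\qquad\|H_k\|\le C\Phi_k\le C(k+1). \tag{4.2}$$

We claim that

$$\Delta_k\ge\|s_k\|\ge c\|e_k\|/\Phi_k\qquad\text{for all }k. \tag{4.3}$$

This follows from (4.2) if $\|s_k\|\ge\|g_k\|/\|H_k\|$, which covers all interior steps. If $k$ is bad and $\|s_k\|=\Delta_k<\|g_k\|/\|H_k\|$, then

$$\tfrac12(1-\tau_1)\|g_k\|\|s_k\|\le(1-\mathrm{ratio}_k)\,\mathrm{pred}_k\le C\|s_k\|^2 .$$

So (4.3) holds at all bad indices. For general $k$, either $\Delta_k\ge\Delta_0$, or $\Delta_k\ge\|s_j\|/\gamma_1$ for the last bad $j<k$. This proves (4.3) for the remaining boundary steps.

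By (4.1)–(4.3), every good index satisfies

$$f(x_{k+1})-f(x^*)\le(1-c/\Phi_k)\,(f(x_k)-f(x^*)). \tag{4.4}$$

We now count good indices, in the manner of Powell [15]. Choose $\nu\in(0,1)$ with $\lambda=\gamma_2^\nu\gamma_1^{\nu-1}<1$. For each $k$, one of the following holds:

- at least $\nu k$ of the first $k$ indices are good;
- $\Delta_k\le\Delta_0\lambda^k$, and hence $\|e_k\|\le C(k+1)\lambda^k$ by (4.3).

If the second alternative occurs infinitely often, then $e_k\to0$. Otherwise $\sum_{j\text{ good}}1/(j+1)=\infty$, and (4.4) gives $e_k\to0$. Therefore $\Phi_k=o(k)$.

In either alternative, $\|e_k\|^2\le C\exp(-ck/\Phi_k)\le C\Phi_k^2/k^2$. Thus

$$\frac1{\Phi_k}-\frac1{\Phi_{k+1}}\le\frac C{k^2}.$$

If $\Phi_k\to\infty$, summation would give $1/\Phi_k\le C/k$, contradicting $\Phi_k=o(k)$. So $\Phi_k$ is bounded and $e_k\to0$ geometrically. By (4.2), (4.3) and (2.3), the matrices $E_k$ are bounded, $s_k\to0$, $\varepsilon_k\to0$ and $\|e_k\|\le C\|s_k\|$.

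Integrating (2.1) along the trial step now gives

$$(1-\mathrm{ratio}_k)\,\mathrm{pred}_k=\tfrac12s_k^T(J^TJ+S)s_k-\tfrac12\|B_ks_k\|^2+o(|s_k|^2)\le\tfrac12(\rho+o(1))|s_k|^2 .$$

By (4.1), $\mathrm{pred}_k\ge\frac12(1-o(1))|s_k|^2$. Hence $\liminf\mathrm{ratio}_k\ge1-\rho>\tau_1$. All late indices are therefore good, and $\Delta_k$ is bounded away from zero. Since $s_k\to0$, all late steps are interior and satisfy (G). A tail of the run is thus regular for suitable $b,\beta,\theta,\sigma$, and the proofs of Section 3 apply to it. □

## 5 Worst-Case Examples

The following problems show the limits of the preceding theorems. For linear $F$ the constant $L$ may be arbitrarily small, so the conditions on $x_0$ in Section 3 are no restriction.

**Problem 1.** (The factor $\rho$) Let $F(x)=(x,\,1+\lambda x^2/2)^T$ with $\lambda>0$. The minimizer is $x^*=0$, and $\rho=\lambda$. We have

$$g(x)=x(1+\lambda+\lambda^2x^2/2),\qquad B_k=(1,\ \lambda(x_k+x_{k-1})/2)^T\quad(k\ge1).$$

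On every run of (G) that converges without terminating, $x_{k+1}/x_k\to-\lambda$. For $\lambda<1$, such a run is obtained from $B_0=J$ and any small $x_0\ne0$, so (3.3) is attained. For $\lambda>1$ there is no such run.

Iteration (P), started at $x_0=x^*$ with $B_0=(1,t)^T$, moves to $x_1=-t/(1+t^2)$, however small $t\neq0$ is. Thus the estimate of [5, Theorem 3.1] fails for (P) on this nonzero-residual problem.

**Problem 2.** (Bounds independent of the dimension) We use a chain construction of the type standard in complexity theory [12]. Fix $k\ge1$ and $0<\sigma<1$. Put $m=n=k+1$ and $a=\sigma/(2\sqrt k)$, and let $N$ be the lower shift matrix. Take

$$F(x)=(I-aN)x-(1,0,\dots,0)^T,\qquad x_0=0,\qquad B_0=I .$$

After normalization $\|E_0\|_F\le\sigma$. For either rule, induction shows that $x_j$ is supported on the first $j$ coordinates, and that $B_j-I$ is supported on the leading block of order $j+1$. Since $x^*=(1,a,\dots,a^k)^T$,

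$$\|e_k\|\ge\tfrac12\Big(\frac{\sigma}{2\sqrt k}\Big)^k\|e_0\| .$$

So for $\rho=0$, the bound (3.2) is optimal up to its constants among bounds independent of the dimension.

**Problem 3.** (Rejected steps) Run the dogleg loop of [5, Section 2], with $\gamma_1=4$ and $\gamma_2=2$, on

$$F(x)=x\in\mathbb R^2,\qquad x_0=(1,0)^T,\qquad B_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\Delta_0=2 .$$

The Cauchy step is $(-1,0)^T$ and the full step is $(-2,1)^T$. The trial point is $(-t,t)^T$ with $t=(\sqrt7-1)/2$. It is rejected because $2t^2>1$, so $B_1=B_0$ and $\Delta_1=1/2$. The next step is $(-1/2,0)^T$, which has ratio one and leaves the matrix unchanged. Thus $(x_2,\Delta_2,B_2)=(x_0/2,\Delta_0/2,B_0)$, and $x_{2k}=2^{-k}x_0$. Without updates at rejected steps, convergence can be merely linear although $\rho=0$.

Our last result shows that the denominator $k$ in (3.7) cannot be replaced by $k^{1+\gamma}$ for any fixed $\gamma>0$, even if the constants may depend arbitrarily on the dimension and on $F$.

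**Theorem 5.1** *Let $n\ge3$, $m=2n-1$, $0<\sigma<1$ and $\gamma>1/(2n-5)$. There is a matrix $J\in\mathbb R^{m\times n}$ with $J^TJ=I$ and the following property. For every sufficiently large $K$, there are $x_0\ne0$ and $B_0$ with $\|B_0-J\|_F\le\sigma$ such that iteration (G) for $F(x)=Jx$ satisfies*

$$\|e_K\|\ge K^{-(1+\gamma)K}\|e_0\| .$$

The proof is given in the Appendix. By contrast, Broyden's method solves a nonsingular square linear system in at most $2n$ steps whenever it is well defined [6].

## 6 Concluding Remarks

With one residual and one gradient per iteration, the secant method of [5] attains the asymptotic convergence factor of the Gauss–Newton method under Assumption A. For zero residuals its error is at most $k^{-(1-o(1))k}$ in each fixed dimension. The best exponent valid in every fixed dimension is therefore $1$. If the constants must be independent of the dimension, the best exponent is $1/2$.

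Some questions remain. For a given $n\ge3$ and $m=2n-1$, we locate the worst-case exponent only between $1$ and $1+1/(2n-5)$, and the starting data in Theorem 5.1 depend on the number of steps. Theorem 3.2 is proved for (G) alone. Theorem 4.1 gives no explicit bound on $k_0$.

## 7 Appendix

The proof of Theorem 5.1 constructs step directions that oscillate about a coordinate axis with a small amplitude $\eta$. Each step then multiplies the error by a factor of order $\eta^2$, and changes the matrix that governs the oscillation by order $\eta^2$. We choose the problem so that this drift leaves the oscillation almost undamped.

Auxiliary letters in this section are independent of their earlier uses. Put $p=n-2$. Index the coordinates of $\mathbb R^{p+1}$ by $0,\dots,p$, and let $\mathbf i=(1,0,\dots,0)^T$. For square matrices $X,T$ of order $p+1$, define

$$R(T)=(X+T)^TT,\qquad N(T)=R(T)+T^TX,\qquad G(T)=N(T)^{-1}R(T).$$

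**Lemma 7.1** *There are matrices $X$ and $T_0$ of arbitrarily small norm, with $T_0$ invertible, and analytic functions $\xi(T)\in\mathbb R^{p+1}$ and $\varphi(T)\in\mathbb R$ defined near $T_0$, such that:*

1. *$\mathbf i^T\xi(T)=1$ and $(N(T)+R(T))\,\xi(T)=\varphi(T)\,\mathbf i$;*
2. *the solution of $T'=-T\xi(T)\xi(T)^T$, $T(0)=T_0$, satisfies $\varphi(T(h))=O(h^{2p})$ as $h\to0$;*
3. *$N(T_0)$ is invertible, $-1$ is a simple eigenvalue of $G(T_0)$, and all its other eigenvalues have modulus less than one.*

**Proof.** For a large number $\mu$ and $j=1,\dots,p$, put

$$\mu_j=4^{j-1}\mu,\qquad z_j=\frac{2\mu_j}{\mu_j-1}>2,\qquad\Lambda_j=-\frac{z_j}{1+z_j}=-\frac{2\mu_j}{3\mu_j-1}.$$

Let $\Lambda=\operatorname{diag}(\Lambda_j)$ and $a=\mu/3$. With vectors $P,D\in\mathbb R^p$ to be chosen, take

$$X=\begin{pmatrix}a&-P^T(I+\Lambda)\\0&\Lambda\end{pmatrix},\qquad T_0=\begin{pmatrix}1&0\\P+D&I\end{pmatrix}.$$

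Let $Z(T,z)=zR(T)+T^TX$, so that $Z(T,1)=N(T)$ and $Z(T,2)=N(T)+R(T)$. For matrices of the form

$$T=\begin{pmatrix}t&0\\tP+d&I\end{pmatrix}, \tag{7.1}$$

the only possibly nonzero entries of $Z(T,z)$ are

$$\begin{aligned}Z_{00}&=z(at+t^2+\|tP+d\|^2)+at,&Z_{0j}&=(z-1)tP_j+(z+\Lambda_j)d_j,\\Z_{j0}&=z(1+\Lambda_j)d_j,&Z_{jj}&=(1+\Lambda_j)(z-z_j).\end{aligned}$$

The lower right block of $Z(T,2)$ is therefore invertible for all $T$ near $T_0$. So property 1 defines $\xi$ and $\varphi$ uniquely and analytically, and $\varphi$ is the Schur complement of that block. For (7.1) we find $\xi_j=(\mu_j-1)d_j$ and

$$\varphi=\mu t+2(1+\|P\|^2)t^2+\sum_{j=1}^p\Big[(\mu_j+3)tP_jd_j+\frac{4\mu_j^2}{3\mu_j-1}d_j^2\Big]. \tag{7.2}$$

*Choice of the parameters.* Let $W=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$, and consider the auxiliary equation

$$T'=-T\xi(T)\xi(T)^TW^2,\qquad T(0)=T_0. \tag{7.3}$$

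For $\epsilon=0$ its solution has the form (7.1), with $t=e^{-h}$ and $d_j=D_je^{-\mu_jh}$. By (7.2), the function $\psi(s)=\varphi(T(s/\mu))/\mu$ then extends analytically in $1/\mu$ to $1/\mu=0$. There it equals

$$1+\sum_{i=0}^{2p-1}c_ie^{-2^is},\qquad c_{2j-2}=4^{j-1}P_jD_j,\quad c_{2j-1}=\tfrac43\,4^{j-1}D_j^2 .$$

By Lagrange interpolation at the nodes $2^i$, this function is $O(s^{2p})$ when

$$c_i=-\prod_{0\le l\le2p-1,\ l\ne i}(1-2^{i-l})^{-1}.$$

These numbers have signs $(-1)^{i+1}$, and

$$\frac{|c_i|}{|c_{i+1}|}=\frac{2^{i+1}-1}{1-2^{i+1-2p}}>1\qquad(0\le i\le 2p-2).$$

Hence they are attained by real vectors $P,D$ with

$$D_j\ne0,\qquad D_j(P_j+\tfrac43D_j)<0. \tag{7.4}$$

At this point the map $(P,D)\mapsto(\psi(0),\dots,\psi^{(2p-1)}(0))$ has a nonsingular derivative. Indeed, it is the composition of the local diffeomorphism $(P,D)\mapsto(c_i)$ with an affine map whose matrix is Vandermonde.

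By the implicit function theorem, for each large $\mu$ there are nearby $P,D$ at which this map vanishes, still with nonsingular derivative. As $\mu\to\infty$ we have $z_j\to2$ and $\Lambda_j\to-2/3$. By (7.4) we can therefore fix $\mu$ so that also

$$D_j\big((z_j-1)P_j+(z_j+\Lambda_j)D_j\big)<0\qquad(j=1,\dots,p). \tag{7.5}$$

Apply the implicit function theorem again, now in $\epsilon$. We obtain $\epsilon>0$ and $P,D$ such that (7.5) holds and the solution of (7.3) satisfies $\varphi(T(h))=O(h^{2p})$.

*The spectrum.* The Schur complement of the lower right block of $Z(T_0,z)$ is

$$\Sigma(z)=z(a+1+\|P+D\|^2)+a-\sum_{j=1}^p\frac{zD_j\big((z-1)P_j+(z+\Lambda_j)D_j\big)}{z-z_j}.$$

By (7.5), it has positive residues at its $p$ distinct poles. So it has a zero in each of the $p-1$ intervals between consecutive poles. Since $\Sigma(0)=a>0$, it also has an odd number of zeros, counted with multiplicity, in $(0,\min_jz_j)$.

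The real polynomial $\det Z(T_0,z)=\Sigma(z)\prod_{j=1}^pZ_{jj}$ has degree at most $p+1$, so that odd number is one. The zero in question is $z=2$, because $\Sigma(2)=\varphi(T_0)=0$. At most one further zero remains, and it must be real. Thus all zeros of the determinant are real, and the only one in $[0,2]$ is the simple zero $2$.

In particular $N(T_0)=Z(T_0,1)$ is invertible. Since $\lambda N-R=\lambda Z(T_0,1-1/\lambda)$, the nonzero eigenvalues of $G(T_0)$ are the numbers $1/(1-z)$, where $z$ runs through these zeros with multiplicity. This proves property 3.

*Rescaling.* Replace $X,T,\xi$ by $XW^{-1},TW^{-1},W\xi$. Then $Z$ becomes $W^{-1}ZW^{-1}$, so properties 1 and 3 persist, and (7.3) becomes the equation in property 2. Finally, multiplying $X$ and $T$ by the same small positive number preserves all three properties. □

**Proof of Theorem 5.1.** Take $X,T_0$ from Lemma 7.1 with $\|X\|<1$ and $\|T_0\|_F\le\sigma/2$. Put

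$$Y=(X,\ 0)\in\mathbb R^{(n-1)\times n},\qquad J=\begin{pmatrix}(I-Y^TY)^{1/2}\\Y\end{pmatrix}.$$

Choose $\gamma'$ with $1/(2p-1)<\gamma'<\gamma$, and let $\eta^2=K^{-1-\gamma'}$. As $K\to\infty$,

$$K\eta^2\to0,\qquad(K\eta^2)^{2p}=o(\eta^2). \tag{7.6}$$

All estimates below are uniform in $0\le k\le K$.

*Reduction to a recurrence.* We seek a run in which $s_k$ is a multiple of $\hat s_k=(\xi_k^T,1)^T$ and

$$B_k=J+\begin{pmatrix}0\\C_k\end{pmatrix},\qquad C_k=T_k\,(I,\ -\xi_{k-1}),\qquad\xi_{-1}=-\eta\bar\xi,\quad\bar\xi=\xi(T_0).$$

For large $K$ we have $\|E_0\|_F\le\sigma$. Since $F$ is linear, (2.3) then gives $\|E_k\|\le\sigma<1$ for all $k$. The update (1.2) reads $C_{k+1}=C_k(I-\hat s_k\hat s_k^T/\|\hat s_k\|^2)$. This matrix annihilates $\hat s_k$, so it has the required form, with

$$T_{k+1}=T_k-\frac{T_k(\xi_k-\xi_{k-1})\xi_k^T}{1+\|\xi_k\|^2}. \tag{7.7}$$

Moreover $M_k=Y^TC_k+C_k^TY+C_k^TC_k$. Multiplying out gives $M_k\hat s_k=(U_k^T,V_k)^T$, where

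$$U_k=N(T_k)\xi_k-R(T_k)\xi_{k-1}, \tag{7.8}$$

$$V_k=-\big\langle T_k\xi_{k-1},\ X\xi_k+T_k(\xi_k-\xi_{k-1})\big\rangle. \tag{7.9}$$

We shall find a solution of (7.7)–(7.9) such that, for some constant $v>0$,

$$V_k=(v+o(1))\eta^2\quad(k\le K),\qquad U_k=\frac{V_k(\xi_{k+1}+U_{k+1})}{1+V_{k+1}}\quad(k<K). \tag{7.10}$$

This suffices. With $t_k^*=V_k/(1+V_{k+1})$, (7.10) says that $M_k\hat s_k=t_k^*H_{k+1}\hat s_{k+1}$. Define $s_k=t_0^*\cdots t_{k-1}^*\hat s_k$ and $x_k=-H_ks_k$. Then

$$x_k+s_k=-M_ks_k=x_{k+1}.$$

Since $g(x)=x$, this is the run of (G) from $(x_0,B_0)$. For large $K$ it satisfies

$$\frac{\|x_K\|}{\|x_0\|}\ge\frac{(1-\sigma)^2}{8}\Big(\frac{v\eta^2}2\Big)^K\ge K^{-(1+\gamma)K}.$$

*The recurrence with prescribed $U_k$.* Fix a constant $C_0$, and take any vectors $U_0,\dots,U_K$ with $\|U_k\|\le C_0\eta^3$. Use (7.8) to define $\xi_k$, and (7.7) to define $T_{k+1}$. Writing $\xi_k=(-1)^k\eta\zeta_k$, we have $\zeta_{-1}=\bar\xi$ and, as long as $T_k$ is near $T_0$,

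$$\zeta_k=-G(T_k)\zeta_{k-1}+O(\eta^2),\qquad T_{k+1}=T_k-\frac{\eta^2T_k(\zeta_k+\zeta_{k-1})\zeta_k^T}{1+\eta^2\|\zeta_k\|^2}. \tag{7.11}$$

We claim that for large $K$ this recursion is well defined, and that uniformly in the $U_k$,

$$T_k=T_0+o(1),\qquad\zeta_k=\bar\xi+o(1). \tag{7.12}$$

The vector $\bar\xi$ is the eigenvector of $G(T_0)$ for $-1$. Let $\mathcal S$ be the complementary invariant subspace, with a norm in which $G(T_0)$ is a strict contraction. For $T$ near $T_0$, the splitting $\mathbb R\,\xi(T)\oplus\mathcal S$ depends smoothly on $T$. Write

$$\zeta_{j-1}=t_j\xi(T_j)+n_j,\qquad n_j\in\mathcal S,$$

so that $t_0=1$ and $n_0=0$. Suppose, inductively, that for $j\le k$ the matrix $T_j$ lies in a small fixed neighborhood of $T_0$ and

$$|t_j-1|\le\tfrac12,\qquad\|n_j\|_{\mathcal S}\le1,\qquad|\varphi(T_j)|\le\eta^2. \tag{7.13}$$

Property 1 gives $G(T)\xi(T)=-\xi(T)+\varphi(T)N(T)^{-1}\mathbf i$. Thus (7.11) yields, for $j\le k$,

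$$T_{j+1}-T_j=O(\eta^2),\qquad\zeta_j=t_j\xi(T_{j+1})-G(T_j)n_j+O(\eta^2).$$

Split the last vector at $T_{j+1}$. If the neighborhood is small enough, there is a fixed $\theta<1$ such that

$$\|n_{j+1}\|_{\mathcal S}\le\theta\|n_j\|_{\mathcal S}+C\eta^2,\qquad|t_{j+1}-t_j|\le C(\|n_j\|_{\mathcal S}+\eta^2).$$

Consequently, for $j\le k+1$,

$$n_j=O(\eta^2),\qquad t_j=1+O(K\eta^2),\qquad T_j=T_0+O(K\eta^2).$$

For $j\le k$, both $\zeta_{j-1}$ and $\zeta_j$ now equal $t_j\xi(T_j)+O(\eta^2)$. So (7.11) becomes

$$T_{j+1}=T_j-2\eta^2t_j^2\,T_j\xi(T_j)\xi(T_j)^T+O(\eta^4).$$

This is Euler's method for the equation in property 2, with step sizes $2\eta^2t_j^2$ and local errors $O(\eta^4)$. The discrete Gronwall inequality gives $T_{k+1}=T(h)+O(K\eta^4)$, where $h=\sum_{j\le k}2\eta^2t_j^2=O(K\eta^2)$. By property 2 and (7.6),

$$\varphi(T_{k+1})=O\big((K\eta^2)^{2p}+K\eta^4\big)=o(\eta^2).$$

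For large $K$, this closes the induction (7.13) and proves (7.12).

*Choice of the $U_k$.* Since $\varphi(T_0)=0$, property 1 gives

$$0=\bar\xi^T(N(T_0)+R(T_0))\bar\xi=3\langle X\bar\xi,T_0\bar\xi\rangle+2\|T_0\bar\xi\|^2 .$$

By (7.9) and (7.12), $V_k=(v+o(1))\eta^2$, where

$$v=\langle T_0\bar\xi,\ X\bar\xi+2T_0\bar\xi\rangle=\tfrac43\|T_0\bar\xi\|^2>0 .$$

This number does not depend on $C_0$. Take $C_0=2v\|\bar\xi\|$ and $U_K=0$, and consider the map

$$(U_k)_{k<K}\ \longmapsto\ \Big(\frac{V_k(\xi_{k+1}+U_{k+1})}{1+V_{k+1}}\Big)_{k<K}$$

on the product of the balls $\|U_k\|\le C_0\eta^3$. The map is continuous, and each component of its value has norm $(v\|\bar\xi\|+o(1))\eta^3$. For large $K$ it therefore sends this compact convex set into itself. By Brouwer's theorem it has a fixed point, and that point satisfies (7.10). □
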